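# Convexifying Two Quadratics over a Trust Region Can Require Large Semidefinite Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph of one nonconvex quadratic over the unit ball of $\mathbb R^n$ has a second-order cone (SOC) representable convex hull. We ask how large the linear matrix inequalities (LMIs) must be when several quadratics are convexified together, allowing any finite number of LMIs and auxiliary variables. Our main result is that two quadratics can already force an LMI of order $\sqrt n/17$. The proof starts from a formula for the optimal order in terms of the convex aggregations of the quadratics. The formula is exact when the radius of the ball is a variable, and is accurate to within one when the radius is fixed. We also evaluate it for $k$ generic quadratics. There the optimal order is at most $\lceil(\sqrt{8k+1}-1)/2\rceil+1$ in every dimension, and for a variable radius this bound is attained on an open set of data.

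## 1 Introduction

This paper concerns the joint epigraph of $k$ quadratic functions over a trust region,

$$
X:=\left\{[y;\eta]\in\mathbb R^{n+k}:\ \|y\|\le 1,\quad h_i(y):=y^\top Q_iy+2g_i^\top y\le\eta_i,\ \ i=1,\dots,k\right\},
$$

where $n\ge2$ and the symmetric matrices $Q_i$ may be indefinite. The set $X$ is a substructure of every model in which several quadratics share a ball constraint. Minimizing a linear function over it is a trust-region subproblem (TRS).

For $k=1$ and $\lambda_{\min}(Q_1)<0$, Ho-Nguyen and Kılınç-Karzan [15] show that $\operatorname{conv}(X)$ is obtained by replacing $h_1$ with the convex function $h_1(y)+\lambda_{\min}(Q_1)(1-\|y\|^2)$; see also [6, 9]. They extend this to certain conic and hollow constraints. Thus the semidefinite description of the hull, which has an LMI of order $n+1$, can be traded for SOC constraints, that is, for LMIs of order two.

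The semidefinite description remains exact for every $k$ [25]. It is therefore natural to ask what a second quadratic costs, and in particular whether LMIs of some order independent of $n$ always suffice.

The appropriate measure is Averkov's *semidefinite extension degree* [2]. For a convex set $K$, $\operatorname{sxd}(K)$ is the least $d$ such that $K$ is a projection of a set defined by finitely many LMIs of order at most $d$. Fawzi [7] proved that the cone of positive semidefinite $3\times3$ matrices is not SOC representable, and Averkov [2] proved that the $d\times d$ cone has degree $d$. These bounds, and their extension in [21], rest on neighborliness. They show that large LMIs are needed for $\operatorname{conv}(X)$ when $k$ grows with $n$.

For a few quadratics, the known results point in the opposite direction. SOC constraints suffice for simultaneously diagonalizable data, as in Ben-Tal and den Hertog [3]. Wang and Kılınç-Karzan [26] show that they suffice for the projected semidefinite relaxation whenever the set of convex Lagrange multipliers is polyhedral. Scheiderer shows that smooth hyperbolicity cones [24] and all closed convex semialgebraic sets in the plane [23] are SOC representable. In particular, for $k=2$ the projection of $\operatorname{conv}(X)$ onto $\eta$ is always SOC representable. We know of no earlier lower bound that grows with $n$ for fixed $k$.

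We obtain the following results.

(i) In Section 2, we attach an integer $w$, the *width*, to $Q_1,\dots,Q_k$. We prove that $w\le\operatorname{sxd}(\operatorname{conv}(X))\le w+1$, and that the degree is exactly $w+1$ when the radius is a variable (Theorem 3). Order $w+1$ is achieved by imposing the standard semidefinite constraint on finitely many subspaces.

(ii) In Section 3, we prove that for every $n$ there are two quadratics with $\operatorname{sxd}(\operatorname{conv}(X))\ge\sqrt n/17$ (Theorem 4). So the hull description of [15] has no analogue with LMIs of bounded order, even for $k=2$.

(iii) In Section 4, we show that such data are exceptional. We bound $w$ by an eigenvalue multiplicity (Theorem 11) and compute it exactly for generic data (Theorem 12). For instance, LMIs of order three suffice for generic pairs and triples.

Several ingredients come from earlier work. The width is a basis-free variant of factor width [5]. Theorem 3 uses the slack factorizations of [11] and Taylor expansion at a generic point, a device used in [8, 22] to exclude semidefinite representations altogether. Section 3 borrows dressing transformations [28] and Lax flows [12] from integrable systems. Lemma 9 adapts the principle that a general vector bundle on a curve has no subbundles of unexpectedly large degree [18]. The multiplicity bound in Theorem 12 is the familiar one from [1, 20].

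*Notation.* We write $[a;b]$ for stacked vectors and $\mathbb S^n_+$ for the positive semidefinite cone. The restriction of a quadratic form $A$ to a subspace $W$ is $A|_W$. The conjugate transpose of $A$ is $A^*$, and $[A,B]:=AB-BA$. *Generic* means outside a proper algebraic subset. We use semialgebraic selection and cell decomposition as in [4].

## 2 The Optimal Block Size of the Convex Hull

We first describe the hull by convex aggregations. We then express its semidefinite extension degree through their Hessians.

### 2.1 Convex Hull via Aggregation

Put $h_0(y):=\|y\|^2$, $Q_0:=I_n$ and $g_0:=0$. Treating the squared radius as a variable $\eta_0$ gives the set

$$
\widehat X:=\{[y;\eta]\in\mathbb R^{n+k+1}:\ h_i(y)\le\eta_i,\ i=0,\dots,k\}.
$$

For $\gamma\in\mathbb R^{k+1}$ let $Q(\gamma):=\sum_{i=0}^k\gamma_iQ_i$ and $h_\gamma:=\sum_{i=0}^k\gamma_ih_i$, and define

$$
\Gamma:=\{\gamma\in\mathbb R^{k+1}_+:\ Q(\gamma)\succeq0\}.
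$$

This cone is generated by $[1;0]$ and the eigenvalue shifts

$$
\gamma(\lambda):=[\sigma(\lambda);\lambda],\qquad \sigma(\lambda):=\max\Big\{0,-\lambda_{\min}\Big(\sum_{i=1}^k\lambda_iQ_i\Big)\Big\},\qquad\lambda\in\mathbb R^k_+.
$$

The following description is essentially known [10, 25, 26].

**Lemma 1.** *We have $\operatorname{conv}(\widehat X)=\{[y;\eta]:h_\gamma(y)\le\gamma^\top\eta\ \ \forall\gamma\in\Gamma\}$, and $\operatorname{conv}(X)$ is the section $\eta_0=1$ of this set.*

*Proof.* Consider the cone $D:=\{\eta:\exists Z\succeq0,\ \eta_i\ge\langle Q_i,Z\rangle\ \forall i\}$. It is closed because $\operatorname{tr}Z\le\eta_0$, and its dual cone is $\Gamma$. Under a finitely supported distribution with mean $y$ and covariance $Z$, the mean of $h_i$ is $h_i(y)+\langle Q_i,Z\rangle$, and every $Z\succeq0$ occurs. Hence $[y;\eta]\in\operatorname{conv}(\widehat X)$ if and only if $(\eta_i-h_i(y))_i\in D$. This proves the first claim.

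The set $\operatorname{conv}(X)$ is closed and lies in the section. Any valid linear inequality for it has the form $c^\top y+\sum_{i\ge1}\lambda_i\eta_i\ge b$ with $\lambda\ge0$. On the section we have $\|y\|\le1$, and the left-hand side is at least

$$
c^\top y+\sum_{i\ge1}\lambda_ih_i(y)-\sigma(\lambda)(1-\|y\|^2).
$$

By [15, Section 2.1], the last term does not change the minimum over the ball. So the inequality holds on the section. ∎

### 2.2 Width and Extension Degree

The *width* $w(\mathcal A)$ of a set $\mathcal A\subseteq\mathbb S^n_+$ is the least $d$ for which there are finitely many subspaces $V_1,\dots,V_J$ of dimension at most $d$ such that every $A\in\mathcal A$ can be written as

$$
A=A_1+\dots+A_J,\qquad A_j\succeq0,\quad\operatorname{Range}(A_j)\subseteq V_j.\tag{1}
$$

In (1) we necessarily have $\operatorname{Range}(A_j)\subseteq\operatorname{Range}(A)$ and $\|A_j\|\le\|A\|$. We set $w:=w(Q(\Gamma))$, so that $1\le w\le n$.

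**Lemma 2.** *If $W$ has codimension $c$, then $w(\mathcal A|_W)\le w(\mathcal A)\le w(\mathcal A|_W)+c$. More precisely, if subspaces $V_j\subseteq W$ serve for $\mathcal A|_W$, then the subspaces $V_j+W^\perp$ serve for $\mathcal A$.*

*Proof.* Restricting (1) to $W$ gives the first inequality. With respect to $W\oplus W^\perp$, every $A\succeq0$ has the form

$$
A=\begin{bmatrix}I&Z\end{bmatrix}^\top(A|_W)\begin{bmatrix}I&Z\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix},\qquad S\succeq0 .
$$

Substituting a decomposition of $A|_W$ gives the remaining claims. ∎

**Theorem 3.** *We have $\operatorname{sxd}(\operatorname{conv}(\widehat X))=w+1$ and $w\le\operatorname{sxd}(\operatorname{conv}(X))\le w+1$.*

*Proof.* Let $U_j$ be basis matrices of subspaces that attain $w$. With a symmetric matrix variable $Y$, consider the system

$$
\langle Q_i,Y\rangle+2g_i^\top y\le\eta_i\quad(0\le i\le k),\qquad
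\begin{bmatrix}1&y^\top U_j\\U_j^\top y&U_j^\top YU_j\end{bmatrix}\succeq0\quad(1\le j\le J).\tag{2}
$$

Points of $\widehat X$ satisfy (2) with $Y=yy^\top$. Conversely, (1) and (2) give $\gamma^\top\eta-h_\gamma(y)\ge\langle Q(\gamma),Y-yy^\top\rangle\ge0$ for all $\gamma\in\Gamma$. Both upper bounds now follow from Lemma 1.

For the lower bounds, let either $K=\operatorname{conv}(\widehat X)$ and $\Omega=\mathbb R^n$, or let $K$ be the section $\eta_0=1$ and $\Omega$ the unit sphere. In both cases $\phi(y):=[y;h_0(y);\dots;h_k(y)]$ lies in $K$ for $y\in\Omega$. Suppose $K$ is a projection of $\Sigma=\{M_1\succeq0,\dots,M_J\succeq0\}$, where the $M_j$ are affine and have order at most $d$.

Restrict to the affine hull of $\Sigma$, and restrict each $M_j$ to its range at a relative interior point of $\Sigma$. The system is then strictly feasible. By conic duality, every affine function that is nonnegative on $K$ equals $c+\sum_j\langle F_j,M_j\rangle$ on $\Sigma$, for some $c\ge0$ and $F_j\succeq0$.

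Choose a point of $\Sigma$ above $\phi(y)$ semialgebraically in $y$. There is a point $z\in\Omega$ near which all the resulting matrices $M_j(y)$ are smooth and have constant rank. Near $z$, Cholesky factorization writes each $M_j(y)$ as a sum of terms $p_l(y)p_l(y)^\top$. Here each $p_l$ is smooth, has at most $d$ entries, and satisfies $p_l(z)\ne0$.

Let $\gamma\in\Gamma$. The affine function $\gamma^\top\eta-h_\gamma(z)-\nabla h_\gamma(z)^\top(y-z)$ is nonnegative on $K$. Evaluating it at $\phi(y)$, for $y\in\Omega$ near $z$, gives

$$
(y-z)^\top Q(\gamma)(y-z)=c+\sum_lp_l(y)^\top F_l\,p_l(y),\qquad c\ge0,\quad F_l\succeq0 .
$$

Setting $y=z$ shows that $c=0$ and $F_lp_l(z)=0$. Let $W$ be the tangent space of $\Omega$ at $z$, and let $D_l$ be the derivative of $p_l$ there. Comparing second-order terms yields

$$
Q(\gamma)|_W=\sum_lD_l^\top F_lD_l .
$$

The $l$th summand has range in $D_l^\top(p_l(z)^\perp)$. This subspace has dimension at most $d-1$ and does not depend on $\gamma$. Hence $w(Q(\Gamma)|_W)\le d-1$. Since $W$ has codimension zero in the first case and one in the second, Lemma 2 completes the proof. ∎

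*Remark 2.1.* If $\Gamma$ is polyhedral, the eigenvectors of the matrices $Q(\gamma)$ at its generators show that $w=1$. This covers $k=1$ and agrees with [15, 26]. If $Q(\Gamma)=\mathbb S^n_+$, the rank-one matrices show that $w=n$, in agreement with [2, 7].

*Remark 2.2.* The lower bound for $X$ uses only a small piece of the sphere. It therefore persists under additional conic or hollow constraints as in [15], provided the domain retains a nonempty relatively open subset of the sphere.

## 3 Two Quadratics That Require Large Blocks

This section proves our main result.

**Theorem 4.** *For every $n\ge2$ there are symmetric $n\times n$ matrices $Q_1,Q_2$ such that, for all $g_1,g_2$,*

$$
\operatorname{sxd}(\operatorname{conv}(X))\ \ge\ w\ \ge\ \sqrt n/17 .
$$

We will arrange that one eigenvalue of $Q(\gamma)$ vanishes to a prescribed order along a boundary arc of $\Gamma$. Section 3.1 gives two conditions under which every summand in (1) with a low-dimensional $V_j$ vanishes faster than this on the corresponding eigenvector. Sections 3.2 and 3.3 show that both conditions can be met. We work with Hermitian matrices and return to real ones at the end.

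Fix an integer $d\ge1$ and put

$$
e:=16d-1,\qquad a:=4e+2,\qquad\delta:=4e+4=64d,\qquad r:=2d,\qquad m:=r\delta+2 .
$$

### 3.1 Two Conditions on a Matrix Pencil

Write $x=(t,s)$. Let $C_0$ be the complex projective conic defined by $f_0:=s^2-1-t^2$, and let $s_0(t):=\sqrt{1+t^2}$. Fix distinct numbers $\sigma_1,\dots,\sigma_{2e+3}\in(0,1)$. With $\alpha_l:=\mathrm i\sqrt{1-\sigma_l^2}$, the nonreal points $q_l:=(\alpha_l,\sigma_l)$ lie on $C_0$.

**Lemma 5.** *There are real symmetric $\delta\times\delta$ matrices $D_0,D_1$ such that $f_1:=\det(sI-D_0-tD_1)$ defines a smooth complex projective curve $C$ through all the $q_l$, and the largest root $s_1(t)$ of $f_1(t,\cdot)$ satisfies*

$$
s_1(t)-s_0(t)=c\,t^a+O(t^{a+1})\quad\text{as }t\to0,\qquad c>0.\tag{3}
$$

*Proof.* Consider the polynomials

$$
f_0\,G-\epsilon\,(s-1)^{2e+1}\prod_{l=1}^{2e+3}(s-\sigma_l),\qquad\deg G\le\delta-2 .
$$

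They form a linear system with finitely many base points, all on $C_0$ and including the $q_l$. A generic member is smooth off the base points by Bertini's theorem. It is also smooth at each base point, since $f_0G$ is smooth there whenever $G$ does not vanish there.

Take a smooth real member with $\epsilon>0$ small and $G$ close to $G_0:=\prod_{i=2}^{\delta/2}(s^2-(1+t^2)/i^2)$. Scale it to be monic in $s$, and call it $f_1$. The polynomial $f_0G_0$ has $\delta$ distinct real roots in $s$ over every point of the real projective $t$-line. By compactness, so does $f_1$. The Helton–Vinnikov theorem [14, 19] states that a real polynomial of total degree $\delta$ that has leading term $s^\delta$ and is real-rooted in $s$ for every real $t$ has the required determinantal form.

Finally, $s_1(0)=1$ and $\partial_sf_1(0,1)>0$. Since $s_0(t)-1\sim t^2/2$, the value $f_1(t,s_0(t))$ is asymptotic to a negative multiple of $t^a$. This gives (3). ∎

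Let $\mathcal T$ be the set of pencils $T(t)=T_0+tT_1$, with $T_0,T_1$ Hermitian of order $m$, such that

$$
A(x):=sI-T(t)\qquad\text{satisfies}\qquad\det A=f_0f_1^{\,r}.
$$

Put $f:=f_0f_1$. For real $t$ the matrix $T(t)$ is diagonalizable, so $f(t,T(t))=0$ identically.

Let $C^\circ$ consist of the affine points $(t,s)\in C$ for which $f(t,\cdot)$ has only simple roots. It omits finitely many points of $C$. For $x\in C^\circ$, the matrix $T(t)$ is diagonalizable and $A(x)$ has rank $m-r$. We call a subspace $V\subseteq\mathbb C^m$ *simple* if $V\cap\operatorname{Range}(A(x))$ is one-dimensional for all but finitely many $x\in C^\circ$.

**Condition 3.1.** If $z(t,s)$ is a polynomial vector of degree at most $e+1$ and $f_0$ divides $Az$, then $f_0$ divides $z$.

**Condition 3.2.** For every simple $V$ with $\dim V\le d$, there is a polynomial vector $v(t,s)$ of degree at most $e$, not identically zero on $C$, such that $v(x)\in V\cap\operatorname{Range}(A(x))$ for all $x\in C^\circ$.

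**Lemma 6.** *Suppose $T\in\mathcal T$ satisfies Conditions 3.1 and 3.2, and let $x(t):=(t,s_1(t))$. Then no finite family of complex subspaces of dimension at most $d$ gives Hermitian decompositions (1) of $A(x(t))$ for all small $t>0$.*

*Proof.* Let $u(t)$ be a unit eigenvector of $T(t)$ for the eigenvalue $s_0(t)$. Then

$$
u(t)^*A(x(t))=(s_1(t)-s_0(t))\,u(t)^*.\tag{4}
$$

We claim that if $\dim V\le d$, then the orthogonal projection of $u(t)$ onto $V\cap\operatorname{Range}(A(x(t)))$ has norm $O(t^{a-2e})$.

First let $V$ be simple, and take $v$ from Condition 3.2. Since $f_0\neq0$ on $C^\circ$, we may assume that $f_0$ does not divide $v$. Factoring $f(t,s)I-f(t,T(t))$ gives a polynomial matrix $M$ of degree at most $\delta+1$ with $AM=MA=fI$. On $C^\circ$, the matrix $M$ annihilates $\operatorname{Range}(A)$. Hence $Mv=f_1z$ for a polynomial vector $z$ of degree at most $e+1$, and so $Az=f_0v$. Condition 3.1 now gives $v=Az'$ with $z'$ polynomial. By (3) and (4),

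$$
u(t)^*v(x(t))=O(t^a).
$$

By Bézout's theorem, $v(t,s_0(t))$ vanishes to order at most $2e$ at $t=0$. Because $2e<a$, (3) shows that $v(x(t))$ vanishes to the same order. The claim follows for simple $V$.

For general $V$, the subspace $V\cap\operatorname{Range}(A(x))$ depends rationally on $x\in C$, so it has a limit $V_0$ at $(0,1)$. Choose a basis $v_1,\dots,v_\kappa$ of $V_0$ and a complement $W$ of $V_0$ in $V$. Each $\mathbb Cv_i+W$ is simple, and its intersection with $\operatorname{Range}(A(x(t)))$ tends to $\mathbb Cv_i$. For small $t$, these lines are uniformly independent and span $V\cap\operatorname{Range}(A(x(t)))$. So the claim follows from the simple case.

If the decompositions existed, the claim would give

$$
u(t)^*A(x(t))u(t)=O(t^{2a-4e})=O(t^{a+2}).
$$

This contradicts (3) and (4). ∎

### 3.2 Verification of Condition 3.1

**Lemma 7.** *The pencils that satisfy Condition 3.1 form a nonempty, relatively open, semialgebraic subset $\mathcal T'$ of $\mathcal T$.*

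*Proof.* Condition 3.1 asserts the injectivity of a linear map between fixed finite-dimensional spaces, and this map depends affinely on $T$. So it remains to show that $\mathcal T'\neq\emptyset$.

For $T\in\mathcal T$, the null space of $A(x)$ at a generic point of $C_0$ is a line. It defines a morphism $u:C_0\to\mathbb P^{m-1}$. A vector $z$ violating Condition 3.1 would represent $u$, and would force $\deg u\le2e+2$. We construct a pencil with $\deg u\ge2e+3$.

Start with the direct sum of $\left[\begin{smallmatrix}1&t\\t&-1\end{smallmatrix}\right]$ and $r$ copies of $D_0+tD_1$. Here $u=[t;s-1;0]$, and $u(q_l)^*u(\bar q_l)=2\sigma_l(\sigma_l-1)$. Thus, for every $l$,

$$
\dim\operatorname{Null}(A(q_l))\ge2\qquad\text{and}\qquad u(q_l)^*u(\bar q_l)\ne0.\tag{5}
$$

Suppose the current pencil satisfies (5) for some $l$, and write $\alpha=\alpha_l$. Choose a unit vector $\xi\in\operatorname{Null}(A(q_l))$ that is not parallel to $u(q_l)$ and has $\xi^*u(\bar q_l)\ne0$. Since $\xi$ is an eigenvector of $T(\alpha)$, with respect to $\xi^\perp\oplus\mathbb C\xi$ we have

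$$
T(t)=\begin{bmatrix}T_{11}(t)&(t-\alpha)b\\(t-\bar\alpha)b^*&T_{22}(t)\end{bmatrix}.
\qquad\text{Put}\quad
G(t):=\begin{bmatrix}I&0\\0&\frac{t-\alpha}{t-\bar\alpha}\end{bmatrix}.
$$

Passing to $GTG^{-1}$ interchanges $\alpha$ and $\bar\alpha$ in the off-diagonal blocks. The result is again in $\mathcal T$, and its null vector on $C_0$ is $Gu$.

Represent $u$ by a nowhere vanishing vector of sections of a line bundle of degree $\deg u$. The vector $Gu$ can vanish only over $t=\alpha$, and only where $u$ is parallel to $\xi$. This does not happen at $q_l$, by the choice of $\xi$. It does not happen at $(\alpha,-\sigma_l)$ either, because there $u$ belongs to a different eigenvalue. On the other hand, $Gu$ has a pole at $\bar q_l$. Hence the degree increases by at least one.

For $l'\ne l$, the matrix $G(\alpha_{l'})$ is invertible and $G(\alpha_{l'})^*G(\bar\alpha_{l'})=I$. So (5) is preserved for $l'$, and we can perform this step once for each of the $2e+3$ indices. ∎

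### 3.3 Verification of Condition 3.2

We first produce many deformations of a pencil inside $\mathcal T$. A subspace violating Condition 3.2 will be unable to follow all of them.

**Lemma 8.** *Let $T\in\mathcal T$, and let $p=(\alpha,s_p)\in C^\circ$ with $\alpha\notin\mathbb R$. Let $P$ be the spectral projector of $T(\alpha)$ for $s_p$, and suppose $Y=PYP$. Then there is a smooth curve in $\mathcal T$ through $T$ with derivative*

$$
\dot T(t)=[B(t),T(t)],\qquad B(t):=\frac{Y}{t-\alpha}-\frac{Y^*}{t-\bar\alpha}.
$$

*Proof.* Write $f(\alpha,s)=\sum_lc_ls^l$ and fix $Z:=Y/\partial_sf(p)$. For an arbitrary Hermitian pencil $T$, define

$$
Y(T):=\sum_lc_l\sum_{i+j=l-1}T(\alpha)^iZ\,T(\alpha)^j,\qquad\Phi(t):=f(t,T(t)).
$$

Then $[T(\alpha),Y(T)]=[\Phi(\alpha),Z]$, and $Y(T)=Y$ at the given pencil. Starting from that pencil, solve

$$
\dot T_0=[Y(T)-Y(T)^*,T_1],\qquad\dot T_1=0 .
$$

The solution is Hermitian. Form $B$ with $Y(T)$ in place of $Y$. The identity $T(t)=T(\alpha)+(t-\alpha)T_1$ and its analogue for $\bar\alpha$ give

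$$
\dot T(t)=[B(t),T(t)]+\frac{[\Phi(\alpha),Z]}{t-\alpha}+\frac{[\Phi(\alpha),Z]^*}{t-\bar\alpha}.
$$

It follows that $\dot\Phi(t)$ equals $[B(t),\Phi(t)]$ plus a term that is real-linear in $\Phi(\alpha)$. By interpolation in $t$, the coefficients of the polynomial $\Phi$ satisfy a homogeneous linear differential equation. They vanish initially, so they vanish throughout.

Consequently $\det A$ remains a product of powers of the irreducible polynomials $f_0$ and $f_1$. The exponents are constant by continuity. ∎

The next proof uses the Riemann–Roch theorem and Serre duality for vector bundles on $C$, together with three standard facts [13]. The genus $g_C$ satisfies $g_C-1=\delta(\delta-3)/2$. Every section of $\mathcal O_C(N)$ is the restriction of a form of degree $N$. A line bundle of degree at least $2g_C$ has two sections without a common zero.

**Lemma 9.** *Some $T\in\mathcal T'$ satisfies Condition 3.2.*

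*Proof.* **Step 1: the bundles.** For $T\in\mathcal T$, the null spaces and ranges of $A(x)$ over $C^\circ$ extend to subbundles $\mathcal N$ and $\mathcal R$ of the trivial bundle $\mathcal O^m$ on $C$. The quotient $E:=\mathcal O^m/\mathcal R$ has rank $r$. Since $\mathcal R_x=\mathcal N_{\bar x}^\perp$, we have $\deg\mathcal N=\deg\mathcal R=-\deg E$.

The homogenized matrix $A$ induces a generically bijective map $(\mathcal O^m/\mathcal N)(-1)\to\mathcal R$. Comparing degrees gives $2\deg E\le(m-r)\delta$. Therefore

$$
\chi(E)=\deg E-r(g_C-1)\le(r+1)\delta.\tag{6}
$$

Let $V$ be simple, of dimension $\rho+1\le d$, with basis matrix $U$. The kernel of $U:\mathcal O^{\rho+1}\to E$ is a line bundle $S$. The image $F\cong\mathcal O^{\rho+1}/S$ is a subsheaf of $E$ of rank $\rho$ and degree $b:=-\deg S\ge0$. Since $E/F$ is globally generated, $b\le\deg E$.

Hence, for some $N$ depending only on $d$, the bundle $S(N)$ has two sections without a common zero. That is, there are vectors $c^1,c^2$ of forms of degree $N$, with no common zero on $C$, such that

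$$
Uc^i(x)\in\operatorname{Range}(A(x))\qquad(x\in C^\circ,\ i=1,2).\tag{7}
$$

**Step 2: choice of the pencil.** Suppose the lemma fails. For every $T\in\mathcal T'$, select a subspace violating Condition 3.2, together with data $(U,c^1,c^2)$ as in Step 1. All the requirements are semialgebraic, so the selection can be made semialgebraically.

By cell decomposition, some nonempty relatively open subset of $\mathcal T'$ is a manifold on which $\rho$ is constant and the data are smooth. Fix $T$ in this subset. The bundles $E,S,F$ now refer to this pencil.

**Step 3: differentiation.** Move $T$ along a curve from Lemma 8, and let $c$ be $c^1$ or $c^2$. At a fixed $x\in C^\circ$ the rank of $A(x)$ stays constant, so (7) reads $Uc=Az$ with $z$ smooth along the curve. For $t\ne\alpha,\bar\alpha$ we have $\dot A=[B,A]$, and differentiation gives

$$
(\dot U-BU)\,c\equiv-U\dot c\pmod{\operatorname{Range}(A(x))}.
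$$

Here $\dot c$ is a vector of forms, and at each point of $C$ one of $c^1,c^2$ generates $S(N)$. So the meromorphic map $\psi_Y:=\dot U-BU:\mathcal O^{\rho+1}\to E$ restricts to a holomorphic map $S\to F$. The same holds for

$$
\psi_{p,Y}:=\psi_Y-\mathrm i\,\psi_{\mathrm iY}=U'-\frac{2YU}{t-\alpha},
$$

where $U'$ is a constant matrix.

At the points of $C$ over $\alpha$ other than $p$, we have $\operatorname{Range}(Y)\subseteq\operatorname{Range}(A)$. Thus $\psi_{p,Y}$ is holomorphic except for at most a simple pole at $p$. Its residue annihilates $S_p$, and so lies in $\operatorname{Hom}(F_p,E_p)$.

The matrix $Y$ induces an arbitrary endomorphism of $E_p$, and $F_p\to E_p$ is injective for all but finitely many $p$. Hence, for infinitely many $p$, every element of $\operatorname{Hom}(F_p,E_p)$ occurs as such a residue.

**Step 4: a bound on $b$.** Let $\mathcal G:=\mathcal Hom(F,E)$. The principal parts of the maps $\psi_{p,Y}$ define classes in $H^1(\mathcal G)$, and these classes span $H^1(\mathcal G)$. Indeed, a section of the Serre dual bundle that annihilates them all vanishes at infinitely many points, and is therefore zero.

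Choose maps $\psi_{p,Y}$ whose classes form a basis. Their restrictions to $S$ are linearly independent. Otherwise a nontrivial combination would factor through $F$. It would then be a global meromorphic section of $\mathcal G$, and its principal parts would have class zero. Therefore

$$
\dim H^1(\mathcal G)\le\dim H^0(S^{-1}\otimes F).
$$

By Riemann–Roch and (6), the left-hand side is at least $rb-\rho(r+1)\delta$. The bundle $S^{-1}\otimes F$ is globally generated, of rank $\rho$ and degree $(\rho+1)b$. It therefore contains $\mathcal O^\rho$ with a quotient of length $(\rho+1)b$, so the right-hand side is at most $(\rho+1)b+\rho$. Using $r=2d$ and $\rho\le d-1$, we obtain

$$
d\,b\le(d-1)\big((2d+1)\delta+1\big)<2d^2\delta .
$$

Thus $b<2d\delta=128d^2<\binom{e+2}{2}$.

**Step 5: a polynomial generator.** The inclusion of $S$ in $\mathcal O^{\rho+1}$ is a nowhere vanishing vector $\pi$ of sections of $S^{-1}$. Let $\pi_0$ be a nonzero coordinate of $\pi$. Its zero divisor has degree $b<\binom{e+2}2$, so some nonzero form $\ell$ of degree $e$ vanishes on this divisor. Since $e<\delta$, the form $\ell$ is not identically zero on $C$.

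The entries of $\ell\,U\pi/\pi_0$ are sections of $\mathcal O_C(e)$, hence restrictions of forms of degree $e$. Dehomogenizing them gives a vector $v$ as required in Condition 3.2. This contradicts the selection in Step 2. ∎

*Proof of Theorem 4.* If $n<260$, the bound follows from $w\ge1$. Otherwise let $d\geq 1$ be the largest integer with $2m=256d^2+4\le n$, and take $T$ from Lemma 9. Regard $-T_0$ and $-T_1$ as real symmetric matrices on $\mathbb R^{2m}=\mathbb C^m$, and pad them with zeros to obtain $Q_1$ and $Q_2$.

For small $t>0$, the vector $\gamma=[s_1(t);1;t]$ lies in $\Gamma$, and $Q(\gamma)|_{\mathbb R^{2m}}=A(x(t))$. Suppose $w\le d$. By Lemma 2, these matrices have real decompositions (1) with $\dim V_j\le d$. Average each summand with its conjugate under multiplication by $\mathrm i$. This gives Hermitian decompositions with ranges in $V_j+\mathrm iV_j$, which have complex dimension at most $d$. That contradicts Lemma 6.

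Hence $w\ge d+1$, while $n<256(d+1)^2+4\le17^2(d+1)^2$. Theorem 3 completes the proof. ∎

*Remark 3.1.* A closed convex set of degree at least two has the same semidefinite extension degree as its cone of valid inequalities [23, Corollary 1.9]. So Theorem 4 also applies to the set of $(\lambda,g,c)$ with $\lambda\ge0$ that satisfy the robust constraint

$$
y^\top(\lambda_1Q_1+\lambda_2Q_2)y+2g^\top y+c\ge0\qquad\text{for all }\|y\|\le1 .
$$

*Remark 3.2.* The proof gives the existence of $Q_1,Q_2$, but no closed form for them. The worst case for two quadratics lies between $\sqrt n/17$ and $n+1$, and we do not determine its exact order of growth.

## 4 Small Blocks for Generic Data

The pencils of Section 3 have an extreme eigenvalue of high multiplicity. We now show that this is unavoidable, and then compute the width of generic data. Let

$$
\mu:=\max\{\dim\operatorname{Null}(Q(\gamma)):\ 0\ne\gamma\in\Gamma\}.
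$$

### 4.1 A Bound via Eigenvalue Multiplicity

**Lemma 10.** *Let $\mathcal P\subset\mathbb R^{k+1}$ be a polytope with $N$ vertices, and let $W$ be a subspace of codimension $c<n$ such that $Q(\gamma)|_W\succeq0$ on $\mathcal P$. Then $Q(\Gamma\cap\mathcal P)$ has decompositions (1) with at most $Nn$ subspaces of dimension $c+1$.*

*Proof.* Diagonalize $Q(\gamma)|_W$ at each vertex. The lines spanned by the resulting eigenvectors serve for all of $Q(\mathcal P)|_W$. Now apply Lemma 2. ∎

**Theorem 11.** *Suppose $\mu<n$, and scale the data so that $\|Q_i\|\le1$. Let $\beta>0$ be the minimum, over $\lambda$ in the unit simplex, of the $(\mu+1)$st smallest eigenvalue of $Q(\gamma(\lambda))$. Then $w\le\mu+1$. Moreover, (2) describes the hull exactly with at most*

$$
n+2(k+1)\,n\,(1+8/\beta)^{k-1}
$$

*LMIs of order at most $\mu+2$.*

*Proof.* By the usual volume argument, the simplex has a $\beta/2$-net in the $\ell_1$ norm with at most $(1+8/\beta)^{k-1}$ points. The function $\sigma$ is $1$-Lipschitz in this norm. So the $\ell_1$ balls of radius $\beta$ around the points $\gamma(\lambda^0)$, with $\lambda^0$ in the net, contain $\gamma(\lambda)$ for every $\lambda$ in the simplex.

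Each ball has $2(k+1)$ vertices. It satisfies the hypothesis of Lemma 10 with $W$ spanned by the top $n-\mu$ eigenvectors of $Q(\gamma(\lambda^0))$. The remaining generator $[1;0]$ of $\Gamma$ needs $n$ lines. ∎

### 4.2 The Exact Generic Width

**Theorem 12.** *Let $1\le k<\binom{n+1}2$. For generic $Q_1,\dots,Q_k$, we have $\binom{\mu+1}2\le k$ and*

$$
w=\begin{cases}\mu+1&\text{if }\binom{\mu+1}2<k,\\[2pt] \mu&\text{if }\binom{\mu+1}2=k.\end{cases}
$$

*In particular, generically $w\le\lceil(\sqrt{8k+1}-1)/2\rceil$. Equality holds on a nonempty open set of data.*

*Proof.* Apply parametric transversality to the manifolds of symmetric matrices of fixed rank, once for each possible support of $\gamma$. This shows that generic data have the following property:

(T) For every $\gamma\ne0$, with $N:=\operatorname{Null}(Q(\gamma))$, the forms $Q_i|_N$ with $\gamma_i\ne0$ span all quadratic forms on $N$.

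These forms satisfy the linear relation $Q(\gamma)|_N=0$. Hence $\binom{\mu+1}2\le k$, and in particular $\mu<n$.

*Upper bound.* Theorem 11 gives $w\le\mu+1$. Suppose $\binom{\mu+1}2=k$. By compactness, it suffices to show that every point $\gamma^0$ of the base $\{\gamma\in\Gamma:\sum_i\gamma_i=1\}$ has a neighborhood in the base whose image has width at most $\mu$. If $N:=\operatorname{Null}(Q(\gamma^0))$ has dimension less than $\mu$, use Lemma 10 with $W=N^\perp$.

Otherwise, (T) shows that the map $\zeta\mapsto Q(\zeta)|_N$ has kernel $\mathbb R\gamma^0$. The directions from $\gamma^0$ into the base lie in the compact set

$$
\mathcal D:=\Big\{\zeta:\ \|\zeta\|=1,\ \sum_i\zeta_i=0,\ Q(\zeta)|_N\succeq0\Big\}.
$$

For $\zeta\in\mathcal D$ we have $Q(\zeta)|_N\ne0$, so $u^\top Q(\zeta)u>0$ for some $u\in N$. Put $W:=N^\perp+\mathbb Ru$, which has codimension $\mu-1$. A Schur complement shows that $Q(\gamma^0+\epsilon\zeta)|_W\succ0$ for some small $\epsilon>0$.

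Lemma 10 thus applies to the convex hull of $\gamma^0$ and a small cube centered at $\gamma^0+\epsilon\zeta$. By compactness of $\mathcal D$, finitely many such polytopes cover a neighborhood of $\gamma^0$ in the base.

*Lower bound.* It suffices to prove that $w>\nu$ whenever $\nu\le\mu$ and $\binom{\nu+1}2<k$. The case $\nu=0$ is clear, so let $\nu\ge1$.

Take a nonzero $\gamma^0\in\Gamma$ with nullity $\mu$ and null space $N$. By (T), the Schur complement of $Q(\gamma)$ onto $N$ is a submersion at $\gamma^0$, even as a function of the coordinates in the support of $\gamma^0$. We may therefore make the other coordinates slightly positive and prescribe any small positive semidefinite Schur complement. This yields a point $\gamma^1\in\Gamma$ with positive coordinates and nullity $\nu$.

Let $Z_\nu$ be the set of matrices of nullity at least $\nu$ in the complex span of $Q_0,\dots,Q_k$. By (T), $Q(\gamma^1)$ is a smooth real point of $Z_\nu$. All nearby real points of $Z_\nu$ are nonzero and lie in $Q(\Gamma)$. By Lemma 13 in Appendix A, $Z_\nu$ is irreducible, so these real points are Zariski dense in it.

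Suppose subspaces $V_j$ of dimension $\nu$ serve in (1), and let $U_j$ be a basis matrix of $V_j^\perp$. For each of the real points $A$ above, $\operatorname{Range}(A)$ meets some $V_j$ nontrivially. Since $A$ has rank $n-\nu$, this forces $\det(U_j^\top AU_j)=0$. By density and irreducibility, one of these determinants vanishes on all of $Z_\nu$. This contradicts Lemma 13.

*Sharpness.* Let $\nu$ be the largest integer with $\binom{\nu+1}2\le k$, and fix a subspace $N$ of dimension $\nu$. Choose $Q_1,\dots,Q_{k-1}$ so that, together with $I_n$, they span the quadratic forms on $N$. Then choose $Q_k$ so that $\sum_{i=0}^kQ_i$ is positive semidefinite with null space $N$. By the implicit function theorem, all nearby data have $\mu\ge\nu$. The generic ones among them have $\mu=\nu$ and attain the bound. ∎

*Remark 4.1.* Theorems 3 and 12 determine the generic block size exactly when the radius is a variable. For a fixed radius they leave the two values $w$ and $w+1$, and we do not know whether the smaller value ever occurs.

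## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 77, 1997.

[2] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

[3] A. Ben-Tal and D. den Hertog. Hidden conic quadratic representation of some nonconvex quadratic optimization problems. *Math. Program.*, 143, 2014.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 405, 2005.

[6] S. Burer and F. Kılınç-Karzan. How to convexify the intersection of a second order cone and a nonconvex quadratic. *Math. Program.*, 162, 2017.

[7] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019.

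[8] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.*, 386, 2021.

[9] C. Fortin and H. Wolkowicz. The trust region subproblem and semidefinite programming. *Optim. Methods Softw.*, 19, 2004.

[10] T. Fujie and M. Kojima. Semidefinite programming relaxation for nonconvex quadratic programs. *J. Global Optim.*, 10, 1997.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[12] P. A. Griffiths. Linearizing flows and a cohomological interpretation of Lax equations. *Amer. J. Math.*, 107, 1985.

[13] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

[14] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 60, 2007.

[15] N. Ho-Nguyen and F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM J. Optim.*, 27, 2017. arXiv:1603.03366.

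[16] M. Hochster and J. L. Roberts. Rings of invariants of reductive groups acting on regular rings are Cohen–Macaulay. *Adv. Math.*, 13, 1974.

[17] J.-P. Jouanolou. *Théorèmes de Bertini et applications*. Birkhäuser, 1983.

[18] H. Lange. Zur Klassifikation von Regelmannigfaltigkeiten. *Math. Ann.*, 262, 1983.

[19] A. S. Lewis, P. A. Parrilo, and M. V. Ramana. The Lax conjecture is true. *Proc. Amer. Math. Soc.*, 133, 2005.

[20] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

[21] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020.

[22] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[23] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5, 2021. arXiv:2004.04196.

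[24] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.

[25] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28, 2003.

[26] A. L. Wang and F. Kılınç-Karzan. On the tightness of SDP relaxations of QCQPs. *Math. Program.*, 193, 2022. arXiv:1911.09195.

[27] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[28] V. E. Zakharov and A. B. Shabat. Integration of nonlinear equations of mathematical physics by the method of inverse scattering. II. *Funct. Anal. Appl.*, 13, 1979.

## A Generic Sections of the Rank Variety

**Lemma 13.** *Let $\nu\ge1$ and $\binom{\nu+1}2<k<\binom{n+1}2$, and put $p:=n-\nu$. For generic $Q_1,\dots,Q_k$, the variety $Z_\nu$ is irreducible, and there is no real $n\times p$ matrix $U$ of rank $p$ such that $\det(U^\top AU)=0$ for all $A\in Z_\nu$.*

*Proof.* Let $Z$ be the irreducible variety of complex symmetric matrices of rank at most $p$. It has codimension $\binom{\nu+1}2$. Let $\Xi$ be an $n\times p$ matrix of indeterminates. By the first fundamental theorem of invariant theory [27], the ring $\mathbb C[\Xi]^{O(p)}$ is generated by the entries of $\Xi\Xi^\top$, so it is the coordinate ring of $Z$. The domain $R:=\mathbb C[\Xi]^{SO(p)}$ is finite over this ring. It is Cohen–Macaulay, being the ring of invariants of a reductive group [16].

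Let $L$ be a generic $(k+1)$-dimensional space of complex symmetric matrices, defined by independent linear forms $\ell_1,\dots,\ell_c$. Let $\mathcal I\subset R$ be the ideal generated by the $\ell_i(\Xi\Xi^\top)$. By Bertini's theorems in characteristic zero [17], $Z\cap L$ is irreducible of dimension $k+1-\binom{\nu+1}2\ge2$, and $\operatorname{Spec}(R/\mathcal I)$ is reduced away from its vertex.

Since this section has the expected dimension, the $\ell_i(\Xi\Xi^\top)$ form a regular sequence in $R$. So $R/\mathcal I$ is Cohen–Macaulay and has no embedded primes. It is therefore reduced.

These properties of $L$ are invariant under complex congruence, and every nonsingular symmetric matrix is congruent to $I_n$. Hence they also hold for a generic $L$ containing $I_n$, and thus for the complex span of generic real data. For that span, $Z\cap L=Z_\nu$.

Suppose $\det(U^\top AU)$ vanishes on $Z_\nu$, and put $\Delta:=\det(U^\top\Xi)\in R$. Then $\Delta^2=\det(U^\top\Xi\Xi^\top U)$ vanishes on $\operatorname{Spec}(R/\mathcal I)$, so $\Delta\in\mathcal I$. In particular,

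$$
\Delta=\sum_{i,j}P_{ij}\cdot(\Xi\Xi^\top)_{ij}
$$

for some polynomials $P_{ij}$.

Replace each variable in this identity by the corresponding partial derivative, and apply both sides to $\Delta$. The left-hand side gives a positive number, because $\Delta$ is a nonzero real homogeneous polynomial. The right-hand side gives zero, because $\Delta$ is linear in each column of $\Xi$ and is therefore annihilated by every operator $\sum_l\partial_{il}\partial_{jl}$. This is a contradiction. ∎
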